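# THE TASK AND BIT COMPLEXITY OF SELF-IMPROVEMENT FROM REUSED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-improving agents train their memory editors by policy gradient on a small set of feedback tasks that is used many times. Guarantees that charge for every released bit weaken as training continues, and they do not cover the trained editor. We determine how many tasks and how many bits this training requires. For every editor class with bounded and Lipschitz scores, in any dimension, $\widetilde O(\varepsilon^{-2})$ reused tasks and $\widetilde O(\varepsilon^{-3})$ one-bit rewards yield an editor that is $\varepsilon$-stationary for the population objective and at most $\varepsilon$ worse than its initialization. Our method reweights the tasks to cancel overfitting as it develops. Both counts are optimal up to logarithms, and the bit lower bound holds even against an evaluator that knows the population. With $n$ tasks and $B$ bits, the optimal accuracy is therefore $\widetilde\Theta(n^{-1/2}+B^{-1/3})$. Up to logarithms, a whole training run needs no more tasks than the estimation of one gradient.

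## 1 INTRODUCTION

A language agent can improve without changing its acting model by keeping a memory of earlier experience (Ouyang et al., 2026). Recent systems learn the policy that edits this memory from task outcomes (Yan et al., 2026; Ye et al., 2026). Tasks with reliable scores are scarce, so the same ones supply rewards throughout training.

Information-Constrained Memory Evolution (ICME; Anonymous, 2027) makes this reuse explicit. An isolated evaluator holds $n$ tasks and releases $B$ bits of reward, and the expected optimism of the final memory bank is $O(\sqrt{B/n})$. This bound leaves three questions open. It concerns one stored bank, although the object to be deployed is the editor. It does not say how many bits learning requires. And its matching lower bound concerns arbitrary finite-bit protocols, so a well-designed protocol might need far fewer tasks.

We answer these questions for the usual target of nonconvex policy optimization, an approximate stationary point of the population objective. Our protocol, *Multilevel Feedback Calibration* (MFC), lets the editor overfit its feedback pool and corrects the error by reweighting that pool. The corrections come from a second pool, which is consulted half as often and is itself corrected by a third. Logarithmically many pools suffice.

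We make three contributions:

- **Training needs only $\widetilde O(\varepsilon^{-2})$ tasks.** The guarantee concerns the editor's performance on new tasks and is independent of its number of parameters. The same protocol uses $\widetilde O(\varepsilon^{-3})$ bits and episodes (Theorem 1).
- **Training needs $\Omega(\varepsilon^{-3})$ bits under every encoding.** This also gives an $\Omega(\varepsilon^{-3})$ episode lower bound for policy optimization with a known policy class and observed actions (Theorem 2).
- **The value of reuse is determined.** If each task may be run $k$ times, with $k$ at least logarithmic, the optimal number of tasks is $\widetilde\Theta(\varepsilon^{-2}+\varepsilon^{-3}/k)$ (Section 5).

## 2 RELATED WORK

**Self-improvement on reused tasks.** ICME controls reuse through the length of the reward transcript. Sun et al. (2026) and Wang et al. (2026) give guarantees for modifications accepted on a reused validation set. These results bound the error of an evaluation or of an acceptance decision. We bound the resources needed for training to converge on the population.

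**Policy optimization.** Variance-reduced policy gradients reach an $\varepsilon$-stationary point with $O(\varepsilon^{-3})$ fresh episodes (Shen et al., 2019; Xu et al., 2020). Our inner loop is such a method, based on SPIDER (Fang et al., 2018). Arjevani et al. (2023) prove an $\varepsilon^{-3}$ oracle lower bound for general stochastic optimization. Paczolay et al. (2026) carry it over to black-box reward and score feedback, and note that their argument does not cover observed trajectories. Our lower bound lets the learner inspect the whole policy class. It uses a sequence of stages, as do Carmon et al. (2020), and hides a sign vector in each, as do Peng et al. (2026). The new step is to make every acceptable stationary point store these vectors while the scores stay bounded.

**Adaptive data analysis.** Differential privacy answers $k$ adaptive statistical queries to accuracy $\alpha$ from $\widetilde O(\sqrt k/\alpha^2)$ samples (Bassily et al., 2016). Subsampling, which our reward channel uses, does the same (Blanc, 2023). Gribelyuk et al. (2026) take up the question of lowering this to $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$. Even that rate gives $\varepsilon^{-5/2}$ when applied to $\varepsilon^{-3}$ rewards at accuracy $\varepsilon$.

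Our method also draws on three older ideas. Correcting a weighted data set online is the idea of private multiplicative weights (Hardt & Rothblum, 2010). Our reference weights are a ridge version of survey calibration (Deville & Särndal, 1992). We analyze the weight update through the $H^\infty$ property of least mean squares (Hassibi et al., 1996).

## 3 PRELIMINARY STUDY

How far do existing arguments go? Suppose training consumes $B\approx\varepsilon^{-3}$ reward bits and tolerates a bias of $\varepsilon$. Table 1 compares the resulting task counts. This section is motivation and is not used in the proofs.

Table 1: **Sufficient task counts,** ignoring logarithms.

| Argument | Requirement | Tasks |
|---|---|---|
| Counting bits, as in ICME | $\sqrt{B/n}\le\varepsilon$ | $\varepsilon^{-5}$ |
| A fresh task for each reward | $n\ge B$ | $\varepsilon^{-3}$ |
| Stability of subsampled rewards | $\sqrt B/n\le\varepsilon$ | $\varepsilon^{-5/2}$ |
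| **Theorem 1** | | $\varepsilon^{-2}$ |

**Stability alone permits too much bias.** At $n\approx\varepsilon^{-2}$, the third row allows a bias of $\sqrt\varepsilon$. This is much larger than the gradients we need to measure.

**One reweighting can repair a whole run.** Stability also shows that the run reveals only about $B/n\approx1/\varepsilon$ nats about the sample. We prove that a single small change of weights then makes the sample accurate on average over all rounds. An online method can find such weights and pays for the bias only once. It needs accurate labels on just a random half of the rounds, which is a smaller instance of the same problem.

## 4 METHOD

**Overview.** Each round of MFC moves the editor a bounded distance, using one-bit rewards from a weighted pool of tasks. It then compares a random number of pools and adjusts their weights.

**Setting.** Patches $p$ and tasks $z$ range over finite sets, whose sizes enter no upper bound. The utility is $u(p,z)\in[-1,1]$, and tasks follow an unknown law $\mathcal P$. An editor is a distribution $q_\phi$ on patches, with $\phi\in\mathbb R^d$. Its population objective is
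$$J(\phi)=\mathbb E_{Z\sim\mathcal P}\,\mathbb E_{p\sim q_\phi}\,u(p,Z).$$
Vector norms are Euclidean and matrix norms are operator norms. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Regular editor).** Each $q_\phi(p)$ is positive and twice continuously differentiable in $\phi$, with $\|\nabla\ln q_\phi(p)\|\le1$ and $\|\nabla^2\ln q_\phi(p)\|\le1$.

Other finite bounds reduce to these by rescaling $\phi$. We call an editor **$\varepsilon$-trained** if
$$\|\nabla J(\phi)\|\le\varepsilon\qquad\text{and}\qquad J(\phi)\ge J(0)-\varepsilon. \tag{1}$$
The second condition excludes editors that become stationary by collapsing onto a bad patch.

For ICME's one-step objective, $u$ is the paired gain of a patch at a fixed state. For editor transfer, $p$ is an entire editing stream started from empty memory, and $u(p,z)$ is the utility of its final bank. Visible experience then comes from a fixed source that the learner can sample, and is not counted as feedback. MFC uses only samples, scores and likelihood ratios of $q_\phi$, so it covers both cases.

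The learner knows the editor class. The evaluator holds $n$ independent tasks from $\mathcal P$, and an **episode** is one evaluation of $u(p,z)$ on one of them. Messages to the evaluator are free. All that the learner receives is a binary string of length at most $B$, delivered interactively.

### 4.1 One-bit rewards from weighted pools

Set
$$\alpha=\varepsilon/10,\qquad H=\lceil1/\alpha\rceil,\qquad T=\lceil16/\alpha\rceil+3,\qquad L=\lceil\log_2(TN)\rceil,$$
where $N$ is the least multiple of $H$ above $C_0\varepsilon^{-2}\ln^4(1/\varepsilon)$ and $C_0$ is a large constant. The evaluator splits its tasks into pools $0,\dots,L$ and a validation pool, each of size $N$. Every task has a private weight $w_i\in[0,2]$, initially $1$.

To **probe** a pool at a patch $p$, the evaluator privately picks a uniform index $i$ in the pool. It releases one bit, decoded as $R\in\{-4,4\}$, with
$$\Pr(R=4\mid i)=\tfrac12+\tfrac18\,w_i\,u(p,z_i). \tag{2}$$
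Thus $\mathbb ER=N^{-1}\sum_iw_iu(p,z_i)$.

### 4.2 Updating the editor

Start from $\phi_0=0$. In round $t=1,\dots,T$, the current weights of pool $0$ define
$$J_t(\phi)=\frac1N\sum_iw_i\,\mathbb E_{p\sim q_\phi}u(p,z_i).$$
Put $\psi_0=\phi_{t-1}$. Let $v_0$ be the average of $R\,\nabla\ln q_{\psi_0}(p)$ over $N$ probes of pool $0$, at independent patches $p\sim q_{\psi_0}$.

For $h=0,\dots,H-1$, proceed as follows. If $\|v_h\|\le3\alpha$, stop, set $\phi_t=\psi_h$, and call the round **stalled**. Otherwise set
$$\psi_{h+1}=\psi_h+\frac{v_h}{2H\|v_h\|},\qquad v_{h+1}=v_h+\operatorname{avg}\left[R\,\frac{\nabla q_{\psi_{h+1}}(p)-\nabla q_{\psi_h}(p)}{q_{\psi_{h+1}}(p)}\right]. \tag{3}$$
The average is over $N/H$ new probes of pool $0$ at independent $p\sim q_{\psi_{h+1}}$. If all $H$ steps are taken, set $\phi_t=\psi_H$ and call the round **full**.

### 4.3 Calibration and selection

The quantities that matter in a round are its final gradient and its paired gain. Define
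$$\chi_t(p)=\frac12\left(\nabla\ln q_{\phi_t}(p),\ 1-\frac{q_{\phi_{t-1}}(p)}{q_{\phi_t}(p)}\right),\qquad f_t(z)=\mathbb E_{p\sim q_{\phi_t}}\big[u(p,z)\chi_t(p)\big].$$
Since $\|\phi_t-\phi_{t-1}\|\le1/2$, we have $\|\chi_t\|\le1$. The population mean of $f_t$ is
$$g_t=\tfrac12\big(\nabla J(\phi_t),\ J(\phi_t)-J(\phi_{t-1})\big). \tag{4}$$

Once $\phi_t$ is fixed, the learner draws an independent depth $K_t\in\{0,\dots,L\}$ with $\Pr(K_t\ge\ell)=2^{-\ell}$. The round ends with two steps.

1. For each $\ell\le K_t$, the learner forms the average $a_t^\ell$ of $R\chi_t(p)$ over $N$ probes of pool $\ell$, at independent $p\sim q_{\phi_t}$.
2. For each $\ell<K_t$ and each task $i$ of pool $\ell$, the evaluator privately draws $p_{ti}\sim q_{\phi_t}$, runs one episode, and sets
$$X_{ti}=u(p_{ti},z_i)\chi_t(p_{ti}),\qquad w_i\leftarrow\operatorname{clip}_{[0,2]}\!\big(w_i+\langle a_t^{\ell+1}-a_t^\ell,\ X_{ti}\rangle\big). \tag{5}$$

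After round $T$, the learner estimates $(\nabla J(\phi_t),J(\phi_t))$ for each $t=0,\dots,T$. It averages $R\,(\nabla\ln q_{\phi_t}(p),1)$ over $N$ probes of the validation pool at independent $p\sim q_{\phi_t}$. It returns any $\phi_t$ whose estimated gradient has norm at most $6\alpha$ and whose estimated value is at least that of $\phi_0$ minus $3\alpha$. If there is none, it returns $0$.

### 4.4 Task complexity and feedback capacity

All results below hold for $\varepsilon$ smaller than a universal constant.

**Theorem 1 (Training with few tasks).** *For every editor class satisfying Assumption 1, and every $u$ and $\mathcal P$, MFC returns an $\varepsilon$-trained editor with probability at least $0.9$ using*
$$O\big(\varepsilon^{-2}\ln^5(1/\varepsilon)\big)\ \text{tasks}\qquad\text{and}\qquad O\big(\varepsilon^{-3}\ln^4(1/\varepsilon)\big)\ \text{bits and episodes}.$$

*Proof sketch.* A pool probed in $k$ rounds reveals $O(k\ln N)$ nats about its tasks. Some fixed reweighting therefore has total squared error $O(k\ln N/N)$ over those rounds. Update (5) competes with this reweighting and passes on the error of the next pool with a factor of exactly one. Errors add across the $L$ pools, so pool $0$ has root-mean-square error $\widetilde O(N^{-1/2})$. Each full round gains $\Omega(\varepsilon)$ up to this error, so some round must stall near a population stationary point. Appendix A gives the complete proof.

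**Theorem 2 (Both resources are necessary).**

*(a) There is an editor class satisfying Assumption 1, with $O(\varepsilon^{-3})$ patches and dimension polynomial in $1/\varepsilon$, and a distribution over instances with deterministic utilities in $\{-1,1\}$, on which every $B$-bit protocol returns an $\varepsilon$-trained editor with probability at most*
$$2^{B+1}\exp(-c\,\varepsilon^{-3}).$$
*This holds even if the evaluator knows the instance and the second condition in (1) is relaxed to $J(\phi)\ge J(0)-c$.*

*(b) There is a one-parameter class satisfying Assumption 1 for which success probability $2/3$ requires $n\ge c\,\varepsilon^{-2}$, whatever the number of bits.*

*Proof sketch.* For (a), take $\sigma\asymp1/\varepsilon$ stages, each hiding $\sigma^2$ signs. One parameter is a periodic clock. As it advances, each stage's signs are read, re-encoded and stored. At every candidate stationary point the objective has a definite slope along the clock, unless the stored signs correlate with all $\sigma^3$ hidden ones. The re-encoding keeps the scores bounded. Part (b) is a two-point test. Appendix B gives the complete proof.

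## 5 IMPLICATIONS

### 5.1 RQ1: Should a bit budget buy precision or rounds?

In Theorem 2(a), the exact utility of a patch is a single sign. A round that reports it therefore conveys at most one bit, at any precision. Any method that learns only from such reports needs $\Omega(\varepsilon^{-3})$ rounds. This covers policy optimization in a one-step decision process with observed actions and rewards.

With $r$ bits per report and budget $B$, the worst-case accuracy is thus $\Omega((r/B)^{1/3})$. Theorem 1 attains $\widetilde O(B^{-1/3})$ with $r=1$.

**Takeaway (RQ1).** In the worst case, one-bit rewards are optimal up to logarithms, and precision cannot replace rounds.

### 5.2 RQ2: How much is reuse worth?

**Corollary 1.** *Suppose tasks are accessed only through episodes, and each may be run at most $k\ge C\ln(1/\varepsilon)$ times. The optimal worst-case number of tasks for obtaining an $\varepsilon$-trained editor with probability $2/3$ is $\widetilde\Theta(\varepsilon^{-2}+\varepsilon^{-3}/k)$.*

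The proof is in Appendix B.5.

**Takeaway (RQ2).** Up to logarithms, the first $1/\varepsilon$ uses of a task are as valuable as fresh tasks. Further uses bring no worst-case saving.

## 6 CONCLUSION

Training a regular editor on reused feedback costs $\widetilde\Theta(\varepsilon^{-2})$ tasks and $\widetilde\Theta(\varepsilon^{-3})$ bits, and one protocol attains both. At this optimum the bits far outnumber the tasks, so a bound that only counts bits is vacuous there.

The results have limits. Stationarity is a local guarantee. The rates are asymptotic and say nothing about a dozen feedback tasks. On an unconstrained parameter space, the bit lower bound uses the value condition in (1), although on a convex parameter set it does not need it (Appendix B.4). The logarithmic gaps and the case of unbounded scores remain open.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

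## A PROOF OF THE UPPER BOUND

### A.1 Cited facts

A randomized map $\mathcal A$ is *$(\rho,\delta)$-private* if changing one input record changes output probabilities by at most $\Pr(\mathcal A(D)\in E)\le e^\rho\Pr(\mathcal A(D')\in E)+\delta$.

**Fact 1 (Pinelis, 1994).** Let $(M_j)$ be a martingale in a Hilbert space, started at zero, whose increments have norms at most constants $b_j$. Then $\Pr(\max_j\|M_j\|\ge a)\le2\exp(-a^2/(2\sum_jb_j^2))$.

**Fact 2 (Dwork et al., 2010).** For every $\delta\in(0,1)$, an adaptive composition of $b$ maps that are each $(\rho_0,0)$-private is $(\rho,\delta)$-private with $\rho=\rho_0\sqrt{2b\ln(1/\delta)}+b\rho_0(e^{\rho_0}-1)$.

**Fact 3 (Rogers et al., 2016).** Let $\mathcal A$ be $(\rho,\delta)$-private with $0<\delta<\rho\le1/2$. Let $D,D'$ be independent samples of $N$ i.i.d. records from the same law, and put $\beta=N\sqrt{\delta/\rho}$. For every event $E$,
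$$\Pr\big((D,\mathcal A(D))\in E\big)\le e^{C(\rho^2N+\beta)}\Pr\big((D',\mathcal A(D))\in E\big)+e^{-\rho^2N}+C\beta.$$

### A.2 Existence of accurate weights

For $w\in\mathbb R^N$, write $\|w\|_N^2=N^{-1}\sum_iw_i^2$. Given vectors $X_1,\dots,X_N$ and a target $g$, define the **repair cost**
$$\Xi=\min_{w\in[0,2]^N}\left\{\Big\|\frac1N\sum_iw_iX_i-g\Big\|^2+\|w-\mathbf 1\|_N^2\right\}.$$

**Lemma 1 (Repair cost).** *Let $X_1,\dots,X_N$ be i.i.d. in a Euclidean space, with mean $g$ and $\|X_i\|^2\le k$. If $s>0$ and $16k(2k+s)\le N$, then $\Xi\le4(2k+s)/N$ with probability at least $1-e^{-s}$.*

With uniform weights, the squared error at this confidence can be of order $ks/N$. Reweighting turns the product into a sum.

*Proof.* Put $\Delta=g-N^{-1}\sum_iX_i$ and $\Sigma=N^{-1}\sum_iX_iX_i^\top$, and let $\theta_*=(I+\Sigma)^{-1}\Delta$. The weights $w_i=1+\langle\theta_*,X_i\rangle$ give $N^{-1}\sum_iw_iX_i-g=-\theta_*$. Their cost is therefore
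$$\Xi_*=\theta_*^\top(I+\Sigma)\theta_*=\langle\theta_*,\Delta\rangle.$$

We bound $\Xi_*$ by Gaussian smoothing, in the manner of Catoni & Giulini (2017). Let $Y_\vartheta(x)=\max\{-\langle\vartheta,x\rangle,-1/2\}$ and
$$M(\vartheta)=\sum_i\big[Y_\vartheta(X_i)-Y_\vartheta(X_i)^2-\mathbb EY_\vartheta(X_1)\big].$$
Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, we have $\mathbb Ee^{M(\vartheta)}\le1$. Integrate over $\vartheta\sim\mathcal N(0,I/N)$, then apply Markov's inequality and the variational formula for relative entropy. With probability at least $1-e^{-s}$, simultaneously for all $\theta$,
$$\mathbb E_{\vartheta\sim\mathcal N(\theta,I/N)}M(\vartheta)\le N\|\theta\|^2/2+s. \tag{6}$$

Suppose $\|\theta\|\le1/(4\sqrt k)$ and $\|x\|^2\le k$. The variable $G=\langle\vartheta-\theta,x\rangle$ is centered with variance at most $k/N$, and
$$(\langle\vartheta,x\rangle-1/2)_+\le(G-1/4)_+\le G^2.$$
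Hence
$$-\langle\vartheta,x\rangle\le Y_\vartheta(x)\le-\langle\vartheta,x\rangle+G^2,\qquad Y_\vartheta(x)^2\le\langle\vartheta,x\rangle^2.$$
Substitute these bounds into (6) and write $b=(2k+s)/N$. This gives
$$\langle\theta,\Delta\rangle\le\theta^\top(I+\Sigma)\theta+b\qquad\text{whenever }\|\theta\|\le1/(4\sqrt k).$$

If $\Xi_*>0$, take $\theta=\sqrt{b/\Xi_*}\,\theta_*$. Its norm is at most $\sqrt b\le1/(4\sqrt k)$. We obtain $\sqrt{b\,\Xi_*}\le2b$, so $\Xi_*\le4b$. Finally, $|w_i-1|\le\sqrt{k\Xi_*}\le1/2$, so these weights are admissible. □

### A.3 Learning the weights

**Lemma 2 (Label errors are not amplified).** *Let $S$ be a finite ordered set. For $t\in S$, let $A_tw=N^{-1}\sum_iw_iX_{ti}$ with $\|X_{ti}\|\le1$, and let $y_t,g_t$ be arbitrary vectors. Starting from $\mathbf 1$, update the current weights $w_t$ by*
$$w_i\leftarrow\operatorname{clip}_{[0,2]}\big(w_i+\langle y_t-A_tw_t,\ X_{ti}\rangle\big).$$
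*Let $\Xi$ be the repair cost of the stacked vectors $X_i=(X_{ti})_{t\in S}$ with target $(g_t)_{t\in S}$. Then*
$$\Big(\sum_{t\in S}\|A_tw_t-g_t\|^2\Big)^{1/2}\le\Big(\sum_{t\in S}\|y_t-g_t\|^2\Big)^{1/2}+3\sqrt\Xi.$$

*Proof.* Let $w^*$ attain $\Xi$. Put $\delta_t=w_t-w^*$ and $r_t=y_t-A_tw_t$. Under $\|\cdot\|_N$, the map $A_t$ has norm at most one, and the update adds $A_t^*r_t$ before clipping. Clipping cannot increase the distance to $w^*$. The new squared distance is thus at most
$$\|\delta_t\|_N^2+2\langle A_t\delta_t,r_t\rangle+\|r_t\|^2=\|\delta_t\|_N^2+\|y_t-A_tw^*\|^2-\|A_t\delta_t\|^2.$$
Summing over $S$ gives
$$\sum_t\|A_tw_t-A_tw^*\|^2\le\|\mathbf 1-w^*\|_N^2+\sum_t\|y_t-A_tw^*\|^2.$$
Take square roots, and replace $A_tw^*$ by $g_t$ on both sides using the triangle inequality. Each replacement costs at most $\sqrt\Xi$, and so does $\|\mathbf 1-w^*\|_N$. □

The lemma is deterministic, so $w^*$ may depend on the entire run.

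### A.4 Accuracy of the calibrated pools

Let $w_t^\ell$ be the weights of pool $\ell$ before the update in round $t$. Define the pool's weighted mean and its error:
$$\bar a_t^\ell=\frac1N\sum_iw_{ti}^\ell\,f_t(z_i^\ell),\qquad e_t^\ell=\bar a_t^\ell-g_t.$$
Both are defined whether or not the pool is probed, and both are determined before $K_t$ is drawn.

**Theorem 3 (Multilevel calibration).** *For every $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\|e_t^0\|^2\le C\tau\,\frac{\ln^3N}N,$$
*where $C$ does not depend on $C_0$.*

*Proof.* Fix $\tau$ and $\ell<L$. Put
$$S=\{t\le\tau:K_t>\ell\},\qquad k=|\{t\le\tau:K_t\ge\ell\}|\ge|S|.$$
Let $\Xi_\ell$ be the repair cost of the vectors $(X_{ti})_{t\in S}$ of pool $\ell$, with target $(g_t)_{t\in S}$. It is zero if $S$ is empty.

**Step 1: the pool reveals little.** Attach to each task of pool $\ell$ a tape of $T$ independent uniform variables, the $t$-th of which generates $p_{ti}$. Call a task together with its tape a *record*. The $N$ records are i.i.d.

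Condition on all depths, on the learner's coins, and on the other pools together with all their coins. Assume $k\ge1$. Let $Y$ be the string of bits released by pool $\ell$ through round $\tau$. It has length at most $3Nk$.

Every probed patch, every editor, and every vector $a_t^{\ell'}$ is now a function of the preceding bits of $Y$. By (5), the weight $w_i$ is a function of those bits and of record $i$ alone. Only finitely many editors can occur, so the tapes may be treated as finite-valued.

Given the preceding bits, changing one record changes the probability of the next bit by at most $1/(2N)$. This probability lies in $[1/4,3/4]$ by (2). Each bit is therefore $(2/N,0)$-private. By Fact 2, $Y$ is $(\rho,N^{-10})$-private with
$$\rho=20\sqrt{k\ln N/N}.$$
For small $\varepsilon$ we have $\rho\le1/2$. Fact 3 then applies, with multiplier at most $e^{C_1k\ln N}$ and additive term $O(N^{-3})$.

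**Step 2: the repair cost is small.** Fix a value of $Y$. The stacked vector $(X_{ti})_{t\in S}$ is then a fixed function of record $i$. Its squared norm is at most $k$, and on an independent record its mean is $(g_t)_{t\in S}$.

Apply Lemma 1 to an independent sample of records, with $s=(C_1+3)k\ln N$. Its hypothesis holds for small $\varepsilon$, because $k\le T$ and $T^2\ln N/N\to0$. By Step 1, the actual sample satisfies $\Xi_\ell\le4(2k+s)/N$ except with probability $O(N^{-3})$.

Uniform weights show that always $\Xi_\ell\le4k$. Since $\mathbb Ek=2^{-\ell}\tau$, removing the conditioning gives
$$\mathbb E\,\Xi_\ell\le C\,2^{-\ell}\tau\ln N/N. \tag{7}$$

**Step 3: compare adjacent pools.** Update (5) is the update of Lemma 2 with $y_t=A_tw_t^\ell+a_t^{\ell+1}-a_t^\ell$. Put $\zeta_t=A_tw_t^\ell-\bar a_t^\ell$. Then
$$A_tw_t^\ell-g_t=e_t^\ell+\zeta_t,$$
$$y_t-g_t=e_t^{\ell+1}+(a_t^{\ell+1}-\bar a_t^{\ell+1})-(a_t^\ell-\bar a_t^\ell)+\zeta_t.$$
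Condition on the tasks and on the history up to and including the draw of $K_t$. The last three terms are then averages of $N$ independent centered vectors. Their second moments are at most $16/N$, $16/N$ and $4/N$.

Write $[x]=(\mathbb E\sum_{t\in S}\|x_t\|^2)^{1/2}$. Lemma 2, Minkowski's inequality and (7) give
$$[e^\ell]\le[e^{\ell+1}]+12\sqrt{2^{-\ell-1}\tau/N}+C\sqrt{2^{-\ell}\tau\ln N/N}.$$
Let $E_\ell=(\mathbb E\sum_{t\le\tau}\|e_t^\ell\|^2)^{1/2}$. The depth $K_t$ is independent of $(e_t^\ell,e_t^{\ell+1})$, so
$$[e^\ell]=2^{-(\ell+1)/2}E_\ell,\qquad[e^{\ell+1}]=2^{-(\ell+1)/2}E_{\ell+1}.$$
Consequently,
$$E_\ell\le E_{\ell+1}+C\sqrt{\tau\ln N/N}. \tag{8}$$

**Step 4: the last pool.** Pool $L$ always has unit weights. Conditional on $K_1,\dots,K_{t-1}<L$, its tasks are i.i.d. and independent of $f_t$. Thus
$$\mathbb E\|e_t^L\|^2\le1/N+4T2^{-L}\le5/N.$$
Summing (8) over the $L=O(\ln N)$ levels proves the theorem. □

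### A.5 Complete proof of Theorem 1

**Progress within a round.** Assumption 1 gives $\|\nabla^2q_\phi(p)\|\le2q_\phi(p)$. Hence $\nabla J_t$ is $4$-Lipschitz. With step length $\gamma=1/(2H)$, each term averaged in (3) has norm at most $8\gamma e^\gamma\le16\gamma$.

The errors $v_h-\nabla J_t(\psi_h)$ are values of a martingale that has one increment per probe. The first $N$ increments are bounded by $8/N$. At most $N$ more follow, each bounded by $16/N$. By Fact 1, all these errors in all rounds are at most $\alpha$, except with probability
$$2Te^{-N\alpha^2/640}\le0.01.$$

On this event, each step raises $J_t$ by at least $2\alpha\gamma-2\gamma^2\ge\alpha\gamma$. A full round therefore raises $J_t$ by at least $\alpha/2$. A stalled round does not lower $J_t$ and ends with $\|\nabla J_t(\phi_t)\|\le4\alpha$.

**Progress on the population.** Theorem 3 and summation by parts give
$$\mathbb E\sum_{t\le T}\|e_t^0\|^2/t\le C\ln^4N/N.$$
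For large $C_0$, Markov's inequality bounds this sum by $(\alpha/16)^2$ with probability at least $0.99$. On that event, for every $\tau\le T$,
$$\sum_{t\le\tau}\|e_t^0\|^2\le\tau(\alpha/16)^2,\qquad\sum_{t\le\tau}\|e_t^0\|\le\tau\alpha/16. \tag{9}$$
By (4), passing from $J_t$ to $J$ changes the gain of round $t$, and its final gradient, by at most $2\|e_t^0\|$ each.

Call a round *good* if it stalls and $\|e_t^0\|\le\alpha/2$. A good round has $\|\nabla J(\phi_t)\|\le5\alpha$.

Suppose none of the rounds before $\tau$ is good. By (9), at most $(\tau-1)/64$ of them have $\|e_t^0\|>\alpha/2$, so at least half of them are full. Hence
$$J(\phi_\tau)-J(0)\ge\frac{(\tau-1)\alpha}4-\frac{\tau\alpha}8=\frac{(\tau-2)\alpha}8.$$
For $\tau=T$ the right side exceeds $2$, which is impossible. So a good round exists, and the first one satisfies $J(\phi_\tau)\ge J(0)-\alpha/8$.

**Selection.** The candidates are independent of the validation pool. Apply Fact 1 once to its tasks and once to its probes. All validation estimates are within $\alpha$ of the truth, except with probability $CTe^{-cN\alpha^2}\le0.01$.

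The first good round then passes the test. Every candidate that passes has $\|\nabla J\|\le7\alpha$ and $J\ge J(0)-5\alpha$, so it is $\varepsilon$-trained.

**Cost.** There are $(L+2)N$ tasks. Round $t$ uses at most $(3+2K_t)N$ episodes and at most as many bits. Validation uses $(T+1)N$ of each. Since $\mathbb EK_t\le1$, aborting when $\sum_tK_t>100T$ adds at most $0.01$ to the failure probability and makes the $O(TN)$ cost bound deterministic. The total failure probability is at most $0.04$. □

## B PROOFS OF THE LOWER BOUNDS

Notation is local to this appendix. Fix $\nu=1/100$ and $\kappa=162/\nu$.

### B.1 Folding a large ball onto the unit sphere

**Fact 4 (Lasry & Lions, 1986).** Let $g$ be a $\lambda$-Lipschitz function from a Euclidean space to $[-1,1]$, and let $a>0$. There is a $\lambda$-Lipschitz function into $[-1,1]$ that is uniformly within $a\lambda^2$ of $g$ and whose gradient is $(2/a)$-Lipschitz.

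**Lemma 3 (Folding).** *For all $D\ge1$ and $\rho\ge2$, there is a smooth map $\Phi$ from $\mathbb R^D$ to the unit sphere of $\mathbb R^{D'}$, with $D'\le CD^4\ln\rho$, such that:*

*(i) Its first and second derivatives have norm at most $2$.*

*(ii) For every $\lambda\in[1,6]$ and every $\lambda$-Lipschitz $g:\mathbb R^D\to[-1,1]$, there is a smooth $3\lambda$-Lipschitz $\hat g:\mathbb R^{D'}\to[-1,1]$ with $\|\nabla^2\hat g\|\le C$ and*
$$|\hat g(\Phi(\xi))-g(\xi)|\le\nu\qquad\text{for }\|\xi\|\le\rho.$$

*Proof.* We use random Fourier features (Rahimi & Recht, 2007). Take $M=\lceil CD^4\ln\rho\rceil$ independent standard Gaussian vectors $\omega_l$, and set
$$\Phi(\xi)=M^{-1/2}\big(\cos\langle\omega_l,\xi\rangle,\ \sin\langle\omega_l,\xi\rangle\big)_{l\le M}.$$
We have $\mathbb E\|\omega_l\|^8\le105D^4$. By Chebyshev's inequality, with probability at least $3/4$ the empirical fourth-moment tensor is within $1$ of its mean in Hilbert–Schmidt norm. Then, for all $v$,
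$$M^{-1}\sum_l\langle\omega_l,v\rangle^4\le4\|v\|^4,\qquad M^{-1}\sum_l\langle\omega_l,v\rangle^2\le2\|v\|^2.$$
The left sides are the squared norms of the second and first derivatives of $\Phi$ in direction $v$. This proves (i).

Put $\delta=(\nu/100)^2$. The function $\xi\mapsto M^{-1}\sum_l\cos\langle\omega_l,\xi\rangle$ has mean $e^{-\|\xi\|^2/2}$, and on the preceding event it is $2$-Lipschitz. Apply Hoeffding's inequality on a $(\delta/6)$-net of the ball of radius $2\rho$, which needs at most $(C\rho)^D$ points. With positive probability, (i) holds and this function is within $\delta$ of its mean on the whole ball. Fix such an outcome.

For $\|\xi\|,\|\xi'\|\le\rho$, it follows that
$$\|\Phi(\xi)-\Phi(\xi')\|^2\ge\tfrac12\min\{1,\|\xi-\xi'\|\}^2-2\delta.$$
Therefore
$$|g(\xi)-g(\xi')|\le2\lambda\min\{1,\|\xi-\xi'\|\}\le3\lambda\|\Phi(\xi)-\Phi(\xi')\|+\nu/4.$$
The function
$$y\mapsto\min\Big\{1,\ \inf_{\|\xi\|\le\rho}\big[g(\xi)+3\lambda\|y-\Phi(\xi)\|\big]\Big\}$$
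is $3\lambda$-Lipschitz and takes values in $[-1,1]$. At $y=\Phi(\xi)$ it is within $\nu/4$ of $g(\xi)$. Apply Fact 4 with error $\nu/4$, then convolve with a narrow smooth bump. This proves (ii). □

### B.2 Registers and penalties

Let $\sigma$ be a large integer and $m=\sigma^2$. The hidden instance is a uniformly random array $\mu=(\mu_1,\dots,\mu_\sigma)$ with $\mu_j\in\{-1,1\}^m$.

The parameter consists of a clock $\theta\in\mathbb R$ and registers $U=(x,y,r_1,\dots,r_\sigma)$. The register $x\in\mathbb R^m$ is split into $\sigma$ blocks $x_\beta\in\mathbb R^\sigma$, and $\beta(i)$ denotes the block containing coordinate $i$. The register $y$ also has $\sigma$ blocks. In stage $j$, the signs $\mu_j$ are read into $x$, passed to $y$, and stored in $r_j$.

**Decoders.** Let $\psi(a)=2a/(1+a^2)$. This function is $2$-Lipschitz, takes values in $[-1,1]$, and satisfies
$$1-s\,\psi(a)\le(a-s)^2\qquad\text{for }s=\pm1. \tag{10}$$

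Apply Lemma 3 with $D=\sigma$ and $\rho=\sigma^2$ to obtain $\Phi_1$. Let $\hat g_i$ be the function it provides for $\psi$ of coordinate $i$ within its block. Define
$$Y(x)=\sigma^{-1/2}\big(\Phi_1(\sigma x_\beta)\big)_\beta,\qquad a_i(y)=\hat g_i\big(\sqrt\sigma\,y_{\beta(i)}\big).$$

Apply the lemma again, in the dimension of $y$ and with $\rho=\sigma^2$, to obtain $\Phi_2$. Let $b_i$ be the function it provides for the $6$-Lipschitz map $\xi\mapsto\hat g_i(\xi_{\beta(i)})$. Put $W(y)=\Phi_2(\sqrt\sigma\,y)$.

Both $Y(x)$ and $W(y)$ are unit vectors, and all dimensions are polynomial in $\sigma$. For $\|U\|\le\sigma$,
$$|a_i(Y(x))-\psi(\sigma x_i)|\le\nu,\qquad|b_i(W(y))-a_i(y)|\le\nu. \tag{11}$$

Define the correlations
$$R_j(y)=\frac1m\sum_i\mu_{ji}\,a_i(y),\qquad R_j'(r)=\frac1m\sum_i\mu_{ji}\,b_i(r).$$
The gradient of $R_j$ in each block has norm at most $6/\sqrt\sigma$, so $R_j$ is $6$-Lipschitz. The function $R_j'$ is $18$-Lipschitz.

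**Penalties.** Fix a smooth function $\varrho$ that is the identity on $[0,5]$, is constant on $[6,\infty)$, and has $0\le\varrho'\le1$. Let $P(v)=\varrho(\|v\|)v/\|v\|$. In every dimension, $\|P\|\le6$, the derivative $DP$ is symmetric with eigenvalues in $[0,1]$, and $\|D^2P\|\le C$.

For a unit vector $e$, put
$$h(v,e)=\|v\|^2+1-2\langle P(v),e\rangle.$$
This equals $\|v-e\|^2$ when $\|v\|\le5$. Otherwise $\|v-e\|\ge4$, and
$$\big|h-\|v-e\|^2\big|\le2(\|v-e\|-4),\qquad\|\nabla_vh-2(v-e)\|\le2.$$
In both cases,
$$\tfrac12\|v-e\|^2\le h\le2\|v-e\|^2,\qquad\langle\nabla_vh,v-e\rangle\ge\|v-e\|^2. \tag{12}$$

Stage $j$ uses three penalties:
$$S_0=h(x,\mu_j/\sigma),\qquad S_1=\frac1\sigma\sum_\beta h\big(\sqrt\sigma\,y_\beta,\Phi_1(\sigma x_\beta)\big),\qquad S_2=h\big(r_j,W(y)\big).$$
Each satisfies (12). The respective pairs $(v,e)$ are $(x,\mu_j/\sigma)$, $(y,Y(x))$ and $(r_j,W(y))$.

### B.3 A cycle whose stationary points store the signs

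Put $A_j=\nu\|U\|^2-\sum_{l<j}R_l'(r_l)$. Stage $j$ passes through the following functions of $U$ in five steps:
$$A_j\ \to\ A_j+S_0-1\ \to\ A_j+S_0-1+\kappa S_1\ \to\ A_j-R_j(y)\ \to\ A_j-R_j(y)+\kappa S_2\ \to\ A_{j+1}.$$
After stage $\sigma$, a final step returns from $A_{\sigma+1}$ to $A_1$. Write the whole cycle as $G_0,G_1,\dots,G_M=G_0$, where $M=5\sigma+1$.

For $s\in[0,1]$ and $a>0$, let
$$c^{(a)}(s)=\frac{18a\nu^2}{(2\nu+sa)^2},\qquad\text{so that}\qquad\int_0^1c^{(a)}(s)\,ds\le9\nu.$$
Assign to the five steps of every stage the *allowances*
$$c^{(1)}-1,\qquad c^{(\kappa)},\qquad2\nu,\qquad c^{(\kappa)},\qquad2\nu.$$
Denote the allowance of step $k<M$ by $c_k$. None of them depends on $\mu$.

**Lemma 4 (Cost of a step).** *Let $k<M$, $s\in[0,1]$ and $\|U\|\le\sigma$. If $\|\nabla_U((1-s)G_{k-1}+sG_k)\|\le\nu$, then*
$$G_k(U)-G_{k-1}(U)\le c_k(s).$$

*Proof.* **Steps 1, 2 and 4.** Each adds a penalty $aS$ with $a\in\{1,\kappa\}$, and step 1 also subtracts $1$. Let $(v,e)$ be the pair belonging to $S$, and put $\delta=\|v-e\|$. The function $G_{k-1}$ depends on $v$ only through $\nu\|v\|^2$. Take the inner product of the $v$-gradient with $v-e$. By (12),
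$$\nu\delta\ge2\nu\delta^2-2\nu\delta+sa\delta^2. \tag{13}$$
Hence $\delta\le3\nu/(2\nu+sa)$, and $aS\le2a\delta^2\le c^{(a)}(s)$.

**Step 3.** By (10) and (12),
$$1-\frac1m\sum_i\mu_{ji}\psi(\sigma x_i)\le\min\{2,\|x-\mu_j/\sigma\|^2\}\le S_0.$$
With (11), this gives $1-S_0\le R_j(Y(x))+\nu$. Put $\delta=\|y-Y(x)\|$. Then
$$G_k-G_{k-1}\le R_j(Y(x))-R_j(y)+\nu-\kappa S_1\le18\delta-\tfrac\kappa2\delta^2+\nu\le2\nu.$$

**Step 5.** By (11), $R_j(y)\le R_j'(W(y))+\nu$. The computation for step 3 applies with $R_j'$ and $\delta=\|r_j-W(y)\|$. □

The allowances of one stage have total integral in $[-1,-1+31\nu]$. Give the final step the constant allowance
$$c_M=-\sum_{k<M}\int_0^1c_k(s)\,ds-2\nu M\ \in\ [\sigma/2,\ \sigma].$$

Fix a smooth nondecreasing $\varsigma:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $\theta\in[k-1,k]$, put $s=\varsigma(\theta-k+1)$ and $\dot s=ds/d\theta$. Define
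$$F(\theta,U)=(1-s)G_{k-1}(U)+sG_k(U)+\Lambda(\theta),$$
$$\Lambda(0)=0,\qquad\Lambda'(\theta)=-\dot s\,c_k(s)-2\nu.$$
The choice of $c_M$ gives $\Lambda(M)=0$. So $F$ extends to a smooth function that is $M$-periodic in $\theta$. Summing the absolute allowances shows that $|\Lambda|\le3\sigma$.

**Lemma 5 (Stationary points store the signs).** *If $\|U\|\le\sigma$ and $\|\nabla F(\theta,U)\|\le\nu$, then*
$$\sum_{j=1}^\sigma\sum_{i=1}^m\mu_{ji}\,b_i(r_j)>\sigma^3/2. \tag{14}$$

*Proof.* We have
$$\partial_\theta F=\dot s\,\big(G_k-G_{k-1}-c_k(s)\big)-2\nu\ge-\nu.$$
Since $\dot s\ge0$, this forces $G_k-G_{k-1}>c_k(s)$. By Lemma 4, $k=M$. In that step, $G_M-G_{M-1}=\sum_jR_j'(r_j)$ and $c_M\ge\sigma/2$. □

### B.4 Complete proof of Theorem 2

**Separating the hidden part.** The function $F$ is affine in $\mu$:
$$F=Q-\frac1m\sum_{j,i}\mu_{ji}V_{ji},$$
$$V_{ji}=2\sigma\,\omega_{j0}(\theta)P_i(x)+\omega_{j1}(\theta)a_i(y)+\omega_{j2}(\theta)b_i(r_j).$$
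Here $P_i$ is the $i$-th coordinate of $P$, and neither $Q$ nor $V_{ji}$ depends on $\mu$. The interpolation coefficients $\omega_{jl}$ lie in $[0,1]$ and have bounded first and second derivatives. The coefficients $\omega_{j0}$ and $\omega_{j1}$ vanish outside stage $j$. In particular,
$$\Big|\frac1m\sum_{j,i}\mu_{ji}V_{ji}\Big|\le13+\sigma\le3\sigma. \tag{15}$$

**Derivatives of $V$.** We have $\|\nabla a_i\|\le6\sqrt\sigma$ and $\|\nabla^2a_i\|\le C\sigma$, while $P_i$ and $b_i$ have bounded first and second derivatives. So $V_{ji}/\sigma$ and its first two derivatives are $O(1)$ during stage $j$ and $O(1/\sigma)$ at other times. Define
$$\pi_j(\theta)=\frac1\sigma+\frac1{1+\rho_j(\theta)^2},\qquad\rho_j(\theta)=\frac M\pi\sin\frac{\pi(\theta-5j)}M.$$
The quantity $|\rho_j|$ is between $2/\pi$ times and one times the cyclic distance from $\theta$ to $5j$. Also $|\rho_j'|,|\rho_j''|\le1$. It follows that $\sum_j\pi_j\le C$ and $|\pi_j'|,|\pi_j''|\le C\pi_j$. Moreover, $V_{ji}/\sigma$ and its first two derivatives are bounded by $C\pi_j$ everywhere.

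**Derivatives of $Q$.** The function $Q$ is $\nu\|U\|^2+\Lambda$ plus bounded nonnegative multiples of $\|x\|^2$, $S_1$ and the current $S_2$. Hence $Q\ge\nu\|U\|^2-3\sigma$. On $\{Q\le6\sigma\}$ we therefore have $\|U\|^2\le900\sigma\le\sigma^2$.

On this set, these three terms have values $O(\sigma)$ and gradients $O(\sqrt\sigma)$. Their Hessians are $O(\sigma)$:

- The Hessian of $S_1$ is block diagonal in the pairs $(x_\beta,y_\beta)$, with blocks of norm $O(\sigma^{-1}\cdot\sigma^2)$.
- In $S_2$, each of the two derivatives contributes at most a factor $\sqrt\sigma$.

Both bounds use $\|P\|\le6$. Since also $|\Lambda'|,|\Lambda''|\le C\sigma$, we get $\|\nabla Q\|,\|\nabla^2Q\|\le C\sigma$ on $\{Q\le6\sigma\}$.

Let $\Gamma$ be smooth and nondecreasing, equal to the identity on $[-5,5]$, and locally constant outside $[-6,6]$. Then $\Gamma(Q/\sigma)$ and its first two derivatives are bounded by $C$ everywhere.

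**The editor.** The patches are $(j,i,\pm)$ and $(0,\pm)$. The task distribution is a point mass at $\mu$, and the utilities are $\pm\mu_{ji}$ and $\pm1$ respectively. For a small constant $\eta>0$, set
$$q(j,i,\pm)=\frac\eta{2m}\Big(\pi_j\pm\eta\frac{V_{ji}}\sigma\Big),\qquad q(0,\pm)=\frac12\Big(1-\eta\sum_j\pi_j\mp\eta^2\,\Gamma(Q/\sigma)\Big).$$
These numbers sum to one and do not depend on $\mu$. For small $\eta$, we have $q(j,i,\pm)\ge\eta\pi_j/(4m)$ and $q(0,\pm)\ge1/4$.

The derivative bounds above give $\|\nabla q\|,\|\nabla^2q\|\le Cq$ for every patch. So the parametrization $\phi=C_2(\theta,U)$ satisfies Assumption 1 for a large constant $C_2$. The objective is
$$J=\eta^2\Big(\frac1{\sigma m}\sum_{j,i}\mu_{ji}V_{ji}-\Gamma(Q/\sigma)\Big),\qquad J(0)=0.$$

**Counting outputs.** Choose $\sigma=\lfloor\nu\eta^2/(C_2\varepsilon)\rfloor$. Suppose $J(\phi)\ge-\eta^2$ and $\|\nabla_\phi J\|\le\varepsilon$.

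By (15), $Q\le4\sigma$. Hence $\|U\|\le\sigma$, and $J=-\eta^2F/\sigma$ near this point. Thus $\|\nabla F\|\le C_2\sigma\varepsilon/\eta^2\le\nu$, and Lemma 5 gives (14).

For a fixed $\phi$, Hoeffding's inequality bounds the probability of (14) over $\mu$ by $e^{-\sigma^3/8}$. Once the learner's coins are fixed, it has fewer than $2^{B+1}$ possible outputs. A union bound proves part (a).

**Part (b).** Use the patches $(1,\pm)$ and $(2,\pm)$, with
$$q_\phi(1,\pm)=\tfrac14\big(1\pm\tfrac14\cos\phi\big),\qquad q_\phi(2,\pm)=\tfrac14\big(1\pm\tfrac14\sin\phi\big).$$
Assumption 1 holds. A task is a pair $z$ of independent signs with means $(a,b)$, and $u((i,\pm),z)=\pm z_i$. Then $J(\phi)=(a\cos\phi+b\sin\phi)/8$.

For $(a,b)=(16\varepsilon,0)$, stationarity requires $|\sin\phi|\le1/2$. For $(a,b)=(0,16\varepsilon)$, it requires $|\cos\phi|\le1/2$. No $\phi$ satisfies both, so a successful protocol distinguishes the two laws. Their relative entropy is $O(\varepsilon^2)$ per task. Pinsker's inequality gives $n\ge c\,\varepsilon^{-2}$. □

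**Convex parameter sets.** Restrict each register in part (a) to its unit ball, and call $\phi$ stationary if $\nabla J(\phi)$ is within $\varepsilon$ of the normal cone at $\phi$. For large $\sigma$, the bounds $Q\le4\sigma$ and $\|U\|\le\sigma$ hold on this whole set. An outward normal at $v$ has nonnegative inner product with $v-e$, so (13) still holds. The bit lower bound therefore applies to this constrained problem with no condition on the value of $J$.

### B.5 Complete proof of Corollary 1

For the lower bound, Theorem 2(b) gives $n\ge c\,\varepsilon^{-2}$. On the instances of Theorem 2(a), each episode reveals one bit, so $nk\ge c\,\varepsilon^{-3}$.

For the upper bound, put $k'=\lfloor k/36\rfloor$. Replace pools $0,\dots,L$ by fresh pools with unit weights every $k'$ rounds. Use a fresh validation pool for every $k'$ candidates.

The proof of Theorem 3 allows any starting editor, so it applies to each block of rounds conditionally on the past. Summing over blocks gives the same bound for every $\tau$. Appendix A.5 is then unchanged, and the number of tasks is at most $(L+2)N\lceil(T+1)/k'\rceil$.

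Each task is run at most $k'$ times in (5). Its number of probes is dominated by a binomial variable with mean $3k'\le k/12$, which exceeds $k/2$ with probability at most $2^{-k/2}$. For $k\ge C\ln(1/\varepsilon)$, a union bound shows that no task exceeds its limit with probability at least $0.99$. Aborting otherwise leaves the success probability above $2/3$. □
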